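\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\post}{\pi_{n,\alpha}}

\title{A short proof of fractional posterior concentration\\ in 1-bit matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1-bit matrix completion, a $d_1\times d_2$ matrix of unknown rank $r$ is estimated from $n$ binary observations. Mai (2024) showed that the fractional posterior based on a Gaussian factorization prior concentrates in R\'enyi divergence at the rate $r(d_1+d_2)\log(nd_1d_2)/n$, for any sampling distribution. We give a self-contained proof of about one page. By the Cauchy--Schwarz inequality, the prior density of the factors is everywhere at least a multiple of a Gaussian density centred at the true factors. This bounds the normalizing constant of the posterior for every sample, and the theorem follows on taking an expectation. No PAC-Bayesian inequality, Kullback--Leibler computation or small-ball estimate is needed, and the failure probability becomes exponentially small. The argument also applies to the spectral scaled Student prior.
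\end{abstract}

\section{Introduction}

Ratings and votes often record only a sign for some of the entries of a large matrix. Recovering a low-rank matrix from such data is called 1-bit matrix completion. The problem was introduced by \citet{Davenport14}, and frequentist estimators under non-uniform sampling were analysed by \citet{cai2013} and \citet{klopp2015}. On the Bayesian side, \citet{cottet2018} studied the classification error of a variational method. \citet{mai2024} then obtained rates for the fractional posterior, in which the likelihood is raised to a power $\alpha\in(0,1)$.

The main result of \citet{mai2024} bounds the posterior R\'enyi risk in expectation (Theorem~1 there) and in probability (Theorem~2).\footnote{All references to that paper are to the arXiv version of April 2024.} The only proof we know is the original one. It restricts the prior to a small box around the true factors and bounds two moments of the log-likelihood ratio on this box. It then imports two ingredients from \citet{alquier2020}. The first is the prior mass of the box, estimated in the proof of their Theorem~4.1. The second is their Theorems~2.4 and~2.6, which extend the PAC-Bayesian analysis of \citet{bhattacharya2019}. These rest on the Donsker--Varadhan formula and, for the bound in probability, on a deviation inequality for the log-likelihood.

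We use neither ingredient. The box is replaced by a pointwise comparison of two Gaussian densities, inequality~\eqref{eq:gauss} below. One calculation then covers the zero and the nonzero columns of the factors, and both the Gamma and the inverse-Gamma hyperprior. Since the logistic log-likelihood is Lipschitz, the comparison gives a lower bound on the normalizing constant that holds for every sample, so no fluctuation has to be controlled. Both theorems follow from a single exponential moment bound.

Several parts of this argument have precedents. Computing the expectation of a fractional likelihood ratio under the prior integral is the basic device of \citet{walker2001}, \citet{zhang2006} and \citet{bhattacharya2019}. \citet{martin2017} combine it with a sure lower bound on the denominator, for a data-dependent prior in Gaussian regression, and our first step follows their pattern. \citet{kakade2004} bound the marginal likelihood in logistic regression for every data sequence, using a Gaussian distribution centred at the target. Gaussian comparison distributions for the factors appear in \citet{cottet2018}, and the translated Student prior in \citet{dalalyan2020}. In those two papers the comparison with the prior is made in Kullback--Leibler divergence. Confining each variance to a window of a suitable size is also standard, as in \citet{alquier2020}. What we add is that the comparisons hold pointwise, for elementary reasons, and that this suffices for the whole theorem.

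Section~\ref{sec:model} fixes the model and the prior. Section~\ref{sec:main} states the main theorems and their consequences, including a corrected form of the Frobenius bound of \citet{mai2024}. Section~\ref{sec:student} treats the Student prior. The proofs are in Section~\ref{sec:proofs}, which opens with the complete proof of the main theorems.

\section{Notations and method}\label{sec:model}

\subsection{Notations}

We write $[m]=\{1,\dots,m\}$. The Euclidean norm of a vector is $\|\cdot\|$. For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest absolute value of an entry. For distributions $P,P'$ on a finite set and $\alpha\in(0,1)$, the R\'enyi divergence and the squared Hellinger distance are
\[
D_\alpha(P,P')=\frac{1}{\alpha-1}\log\sum_z P(z)^\alpha P'(z)^{1-\alpha},
\qquad
H^2(P,P')=\sum_z\Big(\sqrt{P(z)}-\sqrt{P'(z)}\Big)^2 .
\]
An inequality between measures is meant to hold on every measurable set. Throughout,
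\[
d=d_1+d_2,\qquad N=nd_1d_2\ge2 .
\]
This excludes only the case $n=d_1=d_2=1$, where the logarithm in the rate vanishes. The density of $\mathcal N(0,\gamma I_d)$ is denoted by $\varphi_\gamma$.

\subsection{1-bit matrix completion}

Let $\Pi$ be any distribution on $[d_1]\times[d_2]$, and let $f(x)=e^x/(1+e^x)$. A matrix $M\in\mathbb R^{d_1\times d_2}$ defines the distribution
\[
P_M(\omega,y)=\Pi_\omega\, f(yM_\omega),\qquad \omega\in[d_1]\times[d_2],\quad y\in\{-1,1\}.
\]
The data are $n$ independent draws $(\omega_s,Y_s)$ from $P_{M^*}$. The symbols $\mathbb E$ and $\mathbb P$ refer to the data. Given a prior $\pi$ and $\alpha\in(0,1)$, the fractional posterior is
\[
\post(\dd M)\propto L_n(M)^\alpha\,\pi(\dd M),\qquad L_n(M)=\prod_{s=1}^n f(Y_sM_{\omega_s}).
\]

\subsection*{Low-rank factorization prior}

Fix an integer $1\le K\le\min(d_1,d_2)$ and $a,b>0$. Draw $\gamma_1,\dots,\gamma_K$ independently from a Gamma or an inverse-Gamma density, parametrized as in \citet{cottet2018}:
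\begin{equation}\label{eq:hyper}
g(\gamma)=\frac{z^ae^{-z}}{\Gamma(a)\,\gamma},
\qquad\text{with } z=b\gamma \text{ for }\Gamma(a,b),
\quad z=b/\gamma\text{ for }\Gamma^{-1}(a,b).
\end{equation}
Given these, the entries of $L\in\mathbb R^{d_1\times K}$ and $R\in\mathbb R^{d_2\times K}$ are independent centred Gaussians, with variance $\gamma_k$ in column $k$. The prior $\pi$ is the law of $M=LR^\top$. Thus the $K$ columns of the stacked matrix $\binom{L}{R}$ are independent, with common density
\[
q(x)=\int_0^\infty\varphi_\gamma(x)\,g(\gamma)\,\dd\gamma,\qquad x\in\mathbb R^d .
\]

\section{Main results}\label{sec:main}

Let $r\ge1$ and $B>0$.

\begin{assume}\label{as:factor}
$M^*=\bar U\bar V^\top$, where $\bar U\in\mathbb R^{d_1\times K}$ and $\bar V\in\mathbb R^{d_2\times K}$ vanish outside their first $r$ columns and satisfy $\|\bar U\|_\infty,\|\bar V\|_\infty\le B$.
\end{assume}

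We allow any $b$ such that
\begin{equation}\label{eq:b}
N^{-15}\le\beta\le(2nd)^{-2},\qquad\text{where }\beta=b/B^2 .
\end{equation}
This includes the value $b=B^2/[512N^4K^2\max(d_1,d_2)^2]$ of \citet{mai2024}, because $512\le N^9$, $K\max(d_1,d_2)\le N$ and $d\le2\max(d_1,d_2)$. Let $\lambda=B^4$ for the Gamma hyperprior and $\lambda=1$ for the inverse-Gamma hyperprior, and put
\[
c=\frac{\lambda^ae^{-\lambda}}{\Gamma(a)},\qquad C_{a,B}=15(a+2)+|\log c|+B^2 .
\]
The first result is the bound in expectation.

\begin{theorem}\label{th:mean}
Under Assumption~\ref{as:factor} and \eqref{eq:b}, for either hyperprior and any $\Pi$,
\begin{equation}\label{eq:mean}
\mathbb E\left[\int D_\alpha(P_M,P_{M^*})\,\post(\dd M)\right]\le\frac{1+\alpha}{1-\alpha}\,\varepsilon_n,
\end{equation}
where
\[
\varepsilon_n=C_{a,B}\,\frac{r(d_1+d_2)\log(nd_1d_2)}{n}.
\]
\end{theorem}

The second is the bound in probability.

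\begin{theorem}\label{th:prob}
Under the same conditions and with the same $\varepsilon_n$,
\begin{equation}\label{eq:prob}
\mathbb P\left[\int D_\alpha(P_M,P_{M^*})\,\post(\dd M)\le\frac{2(1+\alpha)}{1-\alpha}\,\varepsilon_n\right]
\ge1-e^{-(1+\alpha)n\varepsilon_n}\ge1-\frac{2}{n\varepsilon_n}.
\end{equation}
\end{theorem}

\begin{remark}
These statements contain Theorems~1 and~2 of \citet{mai2024}, where the confidence level is $1-2/(n\varepsilon_n)$. The prior does not depend on $r$, so the rate adapts to the rank.
\end{remark}

\begin{remark}
In \citet{mai2024} the vanishing condition of Assumption~\ref{as:factor} is printed with the row index in place of the column index. We take this to be a misprint, but that reading is covered too. Under it, $\binom{\bar U}{\bar V}$ has rank at most $2r$. Right multiplication by a suitable orthogonal matrix leaves at most $2r$ nonzero columns, and changes neither $M^*$ nor the norms of the rows. Our proof uses the bound on the entries only through the bound $KB^2$ on the squared row norms. Both theorems therefore hold with $2C_{a,B}$ in place of $C_{a,B}$.
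\end{remark}

Put $c_\alpha=2(1+\alpha)/\min(\alpha,1-\alpha)$.

\begin{corollary}\label{cor:hell}
Under the conditions of Theorem~\ref{th:mean}, with probability at least $1-e^{-(1+\alpha)n\varepsilon_n}$,
\[
\int H^2(P_M,P_{M^*})\,\post(\dd M)\le c_\alpha\varepsilon_n .
\]
\end{corollary}

To estimate the matrix itself we need two more conditions, both usual in this problem \citep{Davenport14,klopp2015}.

\begin{assume}\label{as:frob}
$\min_\omega\Pi_\omega\ge C_1>0$ and $\|M^*\|_\infty\le\kappa$.
\end{assume}

Let $T_\kappa$ clip each entry to $[-\kappa,\kappa]$, and define
\[
\hat M_\kappa=\int T_\kappa M\,\post(\dd M),\qquad
C_\kappa=\inf_{|x|\le\kappa}\frac{f'(x)^2}{8f(x)(1-f(x))}.
\]

\begin{theorem}\label{th:frob}
Under the conditions of Theorem~\ref{th:mean} and Assumption~\ref{as:frob}, with probability at least $1-e^{-(1+\alpha)n\varepsilon_n}$,
\[
\|\hat M_\kappa-M^*\|_F^2\le\int\|T_\kappa M-M^*\|_F^2\,\post(\dd M)\le\frac{c_\alpha\varepsilon_n}{C_1C_\kappa}.
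\]
\end{theorem}

For uniform sampling this gives $\|\hat M_\kappa-M^*\|_F^2/(d_1d_2)\le c_\alpha\varepsilon_n/C_\kappa$.

\begin{remark}
Theorem~4 of \citet{mai2024} is stated without clipping, and with a right-hand side larger by the factor $d_1d_2$. Its proof applies an inequality valid for $\|M\|_\infty\le\kappa$ to a posterior with unbounded support, and the statement fails in general.

To see this, take $n=K=r=1$, $d_1=d_2=m$, $M^*=0$, uniform sampling, and the Gamma hyperprior with the prescribed $b=B^2/(512m^{10})$. Let $\hat M$ be the unclipped posterior mean and let $x=Y_1M_{\omega_1}$. Then
\[
Y_1\hat M_{\omega_1}=\frac{\int xf(x)^\alpha\,\dd\pi}{\int f(x)^\alpha\,\dd\pi},
\qquad xf(x)^\alpha\ge\frac{\max(x,0)}{2}-\frac1\alpha .
\]
Under $\pi$, the variable $x$ is $\gamma_1$ times a product of two independent standard Gaussians, and $\gamma_1$ has mean $a/b$. For large $m$ the numerator is therefore at least a constant times $m^{10}$, while the denominator is at most one. Hence $\|\hat M\|_F^2/m^2$ is at least of order $m^{18}$ for every sample. The unclipped statement would bound it by $O(m^3\log m)$ with probability tending to one.
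\end{remark}

\section{Results with a spectral scaled Student prior}\label{sec:student}

The second prior considered by \citet{mai2024} is that of \citet{dalalyan2020}, with density
\[
\pi_{st}(M)\propto\det(\tau^2I_{d_1}+MM^\top)^{-(d+2)/2}.
\]
In this section $M^*$ is any matrix and $r$ is its rank. The term $r\log(\cdot)$ is read as zero when $r=0$.

\begin{theorem}\label{th:student}
For the prior $\pi_{st}$ with $\tau=1/n$, the bounds \eqref{eq:mean} and \eqref{eq:prob} hold for every $\varepsilon_n$ such that
\[
n\varepsilon_n\ge\max\left\{1,\ r(d+2)\log\left(1+\frac{n\|M^*\|_F}{\sqrt r}\right)\right\}.
\]
So do the conclusions of Corollary~\ref{cor:hell} and, under Assumption~\ref{as:frob}, of Theorem~\ref{th:frob}.
\end{theorem}

\begin{remark}
Theorems~5 and~6 of \citet{mai2024} use $n\varepsilon_n=2r(d+2)\log(1+n\|M^*\|_F/\sqrt{2r})$. Since $1+x\le(1+x/\sqrt2)^2$ for $x\ge0$, this value is admissible whenever it is at least one. Below one, the confidence level $1-2/(n\varepsilon_n)$ is vacuous. Some lower bound on $\varepsilon_n$ is needed in \eqref{eq:mean}, whose left-hand side is positive even for $M^*=0$.
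\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:main}}

\begin{proof}[\textbf{Proof of Theorems \ref{th:mean} and \ref{th:prob}}]
We shall find a probability distribution $\rho$ on matrices such that
\begin{equation}\label{eq:key}
\pi\ge e^{-n\varepsilon_n}\rho
\qquad\text{and}\qquad
\int|M_{ij}-M^*_{ij}|\,\rho(\dd M)\le\varepsilon_n\quad\text{for all }i,j .
\end{equation}

\emph{Step 1: for any prior, \eqref{eq:key} implies \eqref{eq:mean} and \eqref{eq:prob}.}
Put
\[
\Lambda(M)=\big(L_n(M)/L_n(M^*)\big)^\alpha,\qquad \Delta(M)=(1-\alpha)\,n\,D_\alpha(P_M,P_{M^*}).
\]
By independence and the definition of $D_\alpha$, we have $\mathbb E\,\Lambda(M)=e^{-\Delta(M)}$. As $\log f$ is 1-Lipschitz, $\log\Lambda(M)\ge-\alpha\sum_s|M_{\omega_s}-M^*_{\omega_s}|$. So \eqref{eq:key} and Jensen's inequality give, for every sample,
\[
\int\Lambda\,\dd\pi\ge e^{-n\varepsilon_n}\exp\left(\int\log\Lambda\,\dd\rho\right)\ge e^{-(1+\alpha)n\varepsilon_n}.
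\]
Hence $\post\le e^{(1+\alpha)n\varepsilon_n}\Lambda\,\pi$. For $Z=\int\Delta\,\dd\post$, it follows that
\[
\mathbb E\,e^{Z}\le\mathbb E\int e^{\Delta}\,\dd\post
\le e^{(1+\alpha)n\varepsilon_n}\int e^{\Delta}\,\mathbb E\Lambda\;\dd\pi
=e^{(1+\alpha)n\varepsilon_n}.
\]
Jensen's inequality gives $\mathbb EZ\le(1+\alpha)n\varepsilon_n$, which is \eqref{eq:mean}. Markov's inequality gives $\mathbb P[Z>2(1+\alpha)n\varepsilon_n]\le e^{-(1+\alpha)n\varepsilon_n}$, which is \eqref{eq:prob}.

\smallskip
\emph{Step 2: the prior of one column dominates a shifted Gaussian.}
Let $w$ be a column of $\binom{\bar U}{\bar V}$ and put $t=b+\|w\|^2$. For all $x\in\mathbb R^d$, the Cauchy--Schwarz inequality gives
\[
\|x\|^2\le\big(\|x-w\|+\|w\|\big)^2\le t\left(\frac{\|x-w\|^2}{b}+1\right).
\]
Therefore, for every $\gamma$ in the interval $J=[t,e^{1/d}t]$,
\begin{equation}\label{eq:gauss}
\varphi_\gamma(x)\ge e^{-1/2}\varphi_t(x)\ge e^{-1}(b/t)^{d/2}\,\varphi_b(x-w).
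\end{equation}
Each row of $\binom{\bar U}{\bar V}$ has squared norm at most $KB^2$, so $\|w\|^2\le d^2B^2$. By \eqref{eq:b}, every $\gamma\in J$ then satisfies
\[
\beta B^2\le\gamma\le2(1+d^2)B^2\le B^2/\beta .
\]
In particular $b/t\ge\beta^2$. Also, in both cases of \eqref{eq:hyper} we have $z\in[\beta^2\lambda,\lambda]$, so that $g(\gamma)\ge c\beta^{2a}/\gamma$ on $J$. Integrate \eqref{eq:gauss} against $g$ over $J$. Since $\int_J\dd\gamma/\gamma=1/d\ge e\beta$, we obtain
\begin{equation}\label{eq:column}
q(x)\ge c\,\beta^{2a+1}\,(b/t)^{d/2}\,\varphi_b(x-w).
\end{equation}

\smallskip
\emph{Step 3: proof of \eqref{eq:key}.}
Add independent $\mathcal N(0,b)$ noise to every entry of $\bar U$ and $\bar V$, and let $\rho$ be the law of the product of the perturbed factors. The factor $(b/t)^{d/2}$ in \eqref{eq:column} equals one when $w=0$, and is at least $\beta^d$ for the at most $r$ other columns. Multiplying over the columns and passing to the law of $LR^\top$, we get
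\[
\pi\ge c^K\beta^{(2a+1)K+rd}\,\rho .
\]
As $K\le d/2$, $\beta\ge N^{-15}$ and $\log N>1/2$, minus the logarithm of this constant is at most
\[
\tfrac d2|\log c|+15\big(a+\tfrac32\big)rd\log N\le n\varepsilon_n .
\]
Under $\rho$, the entry $M_{ij}$ has mean $M^*_{ij}$ and variance
\[
\sum_{k=1}^K\big(b\bar U_{ik}^2+b\bar V_{jk}^2+b^2\big)\le3K\beta B^4\le B^4/n^2\le\varepsilon_n^2 .
\]
This proves both parts of \eqref{eq:key}, and with them the two theorems.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:hell}}]
Combine Theorem~\ref{th:prob} with the standard inequalities $H^2\le D_{1/2}\le\max\{1,(1-\alpha)/\alpha\}\,D_\alpha$, valid for all $\alpha\in(0,1)$ \citep{vanerven2014}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:frob}}]
The first inequality is Jensen's. The second follows from Corollary~\ref{cor:hell} and Lemma~\ref{lm:clip}.
\end{proof}

\subsection{Proofs for Section \ref{sec:student}}

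\begin{proof}[\textbf{Proof of Theorem \ref{th:student}}]
Let $\rho$ have density $\pi_{st}(M-M^*)$. Lemma~\ref{lm:shift} gives the first part of \eqref{eq:key}. Lemma~\ref{lm:moment} gives the second, since $\tau=1/n\le\varepsilon_n$. Step~1 above now yields \eqref{eq:mean} and \eqref{eq:prob}. The proofs of Corollary~\ref{cor:hell} and Theorem~\ref{th:frob} depend on the prior only through \eqref{eq:prob}.
\end{proof}

\subsection{Lemmas}

None of these lemmas is used for Theorems~\ref{th:mean} and~\ref{th:prob}. The first is Lemma~A.2 of \citet{Davenport14}, with clipping and sampling weights added.

\begin{lemma}\label{lm:clip}
Under Assumption~\ref{as:frob}, $H^2(P_M,P_{M^*})\ge C_1C_\kappa\|T_\kappa M-M^*\|_F^2$ for every $M$.
\end{lemma}

\begin{proof}
The function $\psi=\sqrt f-\sqrt{1-f}$ is increasing, and on $[-\kappa,\kappa]$ it satisfies
\[
(\psi')^2=\frac{(f')^2\big(\sqrt f+\sqrt{1-f}\big)^2}{4f(1-f)}\ge2C_\kappa .
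\]
Using $u^2+v^2\ge(u-v)^2/2$ and then the monotonicity of $\psi$, we get
\[
H^2(P_M,P_{M^*})\ge\frac{C_1}{2}\sum_\omega\big(\psi(M_\omega)-\psi(M^*_\omega)\big)^2
\ge\frac{C_1}{2}\sum_\omega\big(\psi(T_\kappa M_\omega)-\psi(M^*_\omega)\big)^2 .
\]
The mean value theorem finishes the proof.
\end{proof}

The next lemma is a pointwise form of the Kullback--Leibler bound in Lemma~2 of \citet{dalalyan2020}.

\begin{lemma}\label{lm:shift}
If $M^*$ has rank $r$, then for every $M$,
\[
\pi_{st}(M)\ge\left(1+\frac{\|M^*\|_F}{\tau\sqrt r}\right)^{-r(d+2)}\pi_{st}(M-M^*),
\]
where the factor is read as one if $r=0$.
\end{lemma}

\begin{proof}
Assume $r\ge1$. Put $X=M-M^*$ and $S=\tau^2I+XX^\top$, and define the $d_1\times d$ matrices
\[
Q=S^{-1/2}\,[\,\tau I,\ X\,],\qquad F=S^{-1/2}\,[\,0,\ M^*\,].
\]
Then $QQ^\top=I$, the rank of $F$ is $r$, and $\|F\|_F\le\|M^*\|_F/\tau$. Moreover,
\[
\frac{\det(\tau^2I+MM^\top)}{\det S}=\det\big((Q+F)(Q+F)^\top\big).
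\]
These facts are preserved when $Q$ and $F$ are multiplied on the left by the same orthogonal matrix. We may thus assume that only the first $r$ rows $F_1,\dots,F_r$ of $F$ are nonzero. By Hadamard's inequality, the last determinant is at most the product of the squared row norms of $Q+F$. It is therefore at most
\[
\prod_{i=1}^r(1+\|F_i\|)^2\le\left(1+\frac1r\sum_{i=1}^r\|F_i\|\right)^{2r}\le\left(1+\frac{\|M^*\|_F}{\tau\sqrt r}\right)^{2r}.
\]
Raising to the power $-(d+2)/2$ gives the claim.
\end{proof}

The last lemma is contained in Lemma~1 of \citet{dalalyan2020}. We include its proof for completeness.

\begin{lemma}\label{lm:moment}
For all $i,j$, we have $\int M_{ij}^2\,\pi_{st}(M)\,\dd M=\tau^2$.
\end{lemma}

\begin{proof}
By symmetry, take $i=j=1$. Let $x$ be the first column of $M$, and write the remaining columns as $(\tau^2I+xx^\top)^{1/2}W$. The Jacobian is $\det(\tau^2I+xx^\top)^{(d_2-1)/2}$. Integrating out $W$ shows that $x$ has density proportional to $(\tau^2+\|x\|^2)^{-(d_1+3)/2}$. Now rescale $x_2,\dots,x_{d_1}$ by $(\tau^2+x_1^2)^{1/2}$ and integrate them out. The density of $x_1$ is then proportional to $(\tau^2+x_1^2)^{-2}$, and its second moment is $\tau^2$.
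\end{proof}

\end{document}
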